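# Rank-Weighted Regression on Reconstructed Curves: Near-Sharp Prediction Certificates in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

When predictor curves are known only up to a reconstruction tolerance, a nearest-neighbor prediction is known only up to a range. The smallest valid bound on its change, the sharp certificate, is an extremum over exponentially many rankings. We prove that, for the triangular rank smoother, it can be computed within any fixed factor $1+\gamma$ in deterministic polynomial time. The guarantee holds on every dataset and allows curve-specific tolerances of bounded ratio. For a common tolerance and arbitrary nonincreasing weights, we give a quasi-polynomial scheme. We also determine how much the joint assignment certificate of Bouabsa and Alshahrani loses. Its worst-case ratio to the sharp certificate has order $\log k$ for $k$ neighbors. Under regular random designs with symmetric errors the ratio tends to two, whereas a certificate computable in $O(n^2\log n)$ operations is asymptotically sharp.

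**Keywords:** functional regression; nearest neighbors; reconstructed curves; robustness certification; interval orders; approximation scheme

**MSC:** 62G08; 62R10; 68W25

## 1. Introduction

Functional nearest-neighbor methods rank the training curves by their distance to a target. If the curves are reconstructed from measurements, these ranks are uncertain. Bouabsa and Alshahrani [1] bound the resulting change of the prediction by two assignment problems. In their spectroscopy study, at the coarsest resolution, the bound averages 21.8 percentage points while the realized change averages 0.6. Their relaxation admits rankings that no perturbation can produce. It was therefore unknown how much slack of this kind is avoidable, and whether the avoidable part can be removed efficiently. We answer both questions.

Earlier statistical work on discretized or perturbed covariates, including Forzani et al. [2] and Xing et al. [3], concerns asymptotic risk. For a fixed sample, Fassina et al. [4] verify nearest-neighbor stability by abstract interpretation. Karlaš et al. [5] give exact algorithms for unweighted classification with finitely many candidate values per observation. Unequal rank weights, which are generally needed for optimal risk [6], add a difficulty: the order within the neighbor set matters.

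Rankings compatible with interval-valued scores are the linear extensions of an interval order, a viewpoint used by Soliman and Ilyas [7]. Optimizing linear rank weights over them is a single-machine scheduling problem with unit jobs. For general processing times, Ambühl et al. [8] prove NP-hardness under interval orders, and Sitters [9] gives an approximation scheme. The error of that scheme is proportional to the total cost, which here can be comparable to the whole response range. A useful certificate is much smaller than that range, so a different guarantee is needed. We must also choose which $k$ observations receive positive weight.

Our main result is Theorem 1. Its proof shows that, across any point of the distance axis, a near-optimal perturbation can be described by $O(\log n)$ bits, however many uncertainty intervals overlap there. Two ideas are adapted from elsewhere. Batchwise best responses come from the maximum-cut argument of Goldreich, Goldwasser, and Ron [10]. The potential that counts relevant locations resembles the determinant argument for online leverage scores [11].

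**Table 1.** The results and their closest predecessors.

| Result | Closest earlier work | Conclusion proved here |
|---|---|---|
| Theorem 1 | Assignment relaxation [1]; approximation of total cost [9] | Sharp certificate within $1+\gamma$ in polynomial time |
| Theorem 2 | Nearest-neighbor verification [4,5] | Quasi-polynomial scheme for all nonincreasing weights |
| Theorem 3 | Validity of the joint certificate [1] | Its worst-case slack factor has order $\log k$ |
| Theorem 4 | Empirical slack [1] | First-order limits, and a fast asymptotically sharp certificate |

Section 2 defines the problem. Sections 3 and 4 give the approximation schemes. Sections 5 and 6 treat worst-case and typical slack. Sections 7 and 8 contain limitations and conclusions.

## 2. Model, Feasible Rankings, and the Sharp Certificate

Let $X_i$ and $x$ be latent curves in a Hilbert space, with reconstructions $\widetilde X_i$ and $\tilde x$. Put $D_i=\|X_i-x\|$ and $\widetilde D_i=\|\widetilde X_i-\tilde x\|$, and label the observations so that $\widetilde D_1\le\dots\le\widetilde D_n$. Until Section 6 the responses $Y_i$ are arbitrary. The available information is
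$$D_i\in I_i=[a_i,b_i]:=[\widetilde D_i-\delta_i,\widetilde D_i+\delta_i],\qquad \delta_i>0 .$$
Let $\rho=\max_i\delta_i/\min_i\delta_i$. The setting of [1] has a common tolerance $\delta$, so $\rho=1$.

A *ranking* $\pi$ gives observation $i$ the rank $\pi(i)$. It is *feasible* if some admissible distance vector is nondecreasing along it. For weights $w_1\ge\dots\ge w_n\ge0$ summing to one, the prediction and the *sharp certificate* are
$$\Phi(\pi)=\sum_iY_iw_{\pi(i)},\qquad C^*=\max_{\pi\text{ feasible}}|\Phi(\pi)-\Phi(\mathrm{id})| .$$
The triangular smoother of [1] has $w_r\propto(k+1-r)_+$, with $2\le k<n$.

Write $[r]=\{1,\dots,r\}$, $H_r(\pi)=\{i:\pi(i)\le r\}$, $Y(H)=\sum_{i\in H}Y_i$, and $\omega_r=w_r-w_{r+1}$. Summation by parts gives
$$\Phi(\pi)-\Phi(\mathrm{id})=\sum_{r<n}\omega_rG_r(\pi),\qquad G_r(\pi)=Y(H_r(\pi))-Y([r]).\tag{1}$$
A set is *initial* if it equals $H_r(\pi)$ for some feasible $\pi$. Write $i\prec j$ if $b_i<a_j$, and $i\sim j$ if the intervals overlap. Put $S(z)=\{i:z\in I_i\}$ and $O(z)=\{i:b_i<z\}$.

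**Lemma 1** (Feasible rankings)**.**

(i) *A ranking is feasible if and only if $\pi(i)<\pi(j)$ whenever $i\prec j$. Every feasible ranking is produced by curves with $x=\tilde x$ and $\|X_i-\widetilde X_i\|\le\delta_i$.*

(ii) *The nonempty initial sets are the sets $O(z)\cup E$, where $z$ is a left endpoint and $\emptyset\ne E\subset S(z)$.*

**Proof.** Necessity in (i) is clear. Conversely, list the observations by rank as $i_1,\dots,i_n$ and put $D_{i_r}=\max(0,a_{i_1},\dots,a_{i_r})$. These numbers are nondecreasing, and $D_{i_r}\le b_{i_r}$ because $i_r\not\prec i_s$ for $s\le r$. Moving each $\widetilde X_i$ radially about $\tilde x$ realizes them.

Thus the initial sets are the sets closed under predecessors. The sets in (ii) have this property. For the converse, take $z=\max_{i\in H}a_i$. □

If no right endpoint equals a left endpoint, the distances in this construction can be made distinct. For a common tolerance, $C^*$ is the sharp bound over all curves satisfying the condition $\max_i\|\widetilde X_i-X_i\|+\|\tilde x-x\|\le\delta$ of [1].

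## 3. Near-Sharp Certification in Polynomial Time

In this section and in Section 5, the weights are triangular and we drop their normalizing factor. If $\pi$ puts the $k$-element set $H$ first, then
$$\Phi(\pi)=Y(H)+\sum_{i,l\in H:\ \pi(i)<\pi(l)}Y_i .\tag{2}$$
After enlarging the intervals slightly, we may assume in this section that their endpoints are distinct, that $\prec$ is unchanged, and that their lengths differ by a factor of at most $2\rho$.

For a multiset $T$ and a set $H$ of observations, define
$$\mu_T(y)=\sum_{i\in T}|y-Y_i|,\qquad P(T)=\sum_{\{i,l\}\subset T}|Y_i-Y_l|,\qquad \Gamma(H)=\sum_{\{i,l\}\subset H,\ i\sim l}|Y_i-Y_l| .$$
If $\theta_T$ is the mean response in $T$, the triangle inequality gives
$$|T|\,|y-\theta_T|\le\mu_T(y),\qquad |T|\,\mu_T(\theta_T)\le2P(T).\tag{3}$$
Taking absolute values in $(a-b)(y-y')=(y-b)(a-y')-(y-a)(b-y')$ and summing over pairs of responses gives a form of Ptolemy's inequality:
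$$P(T)\,|y-y'|\le\mu_T(y)\,\mu_T(y').\tag{4}$$

Let $\Gamma^*$ be the maximum of $\Gamma(H)$ over initial sets of size $k$. For such a set, let $\Phi^*(H)$ be the largest value of $\Phi$ among feasible rankings that put $H$ first. Fix $\alpha\le1/2$ with $1/\alpha$ a positive integer.

### 3.1. A Lower Bound for the Sharp Certificate

**Lemma 2** (Overlap forces instability)**.** *We have $\Gamma^*\le48\rho\,C^*$.*

**Proof.** Fix an initial set $H$ of size $k$. Rescale and translate so that all lengths lie in $[1,2\rho]$ and no endpoint is an integer. Let $Q_t$ be the members of $H$ whose intervals contain the integer $t$. Let $\Delta_t$ be the range of the pair sum in (2) for the set $Q_t\cup Q_{t+1}$, when its members are placed within $[t,t+1]$.

For $t$ in one residue class modulo $\lfloor2\rho\rfloor+2$, these sets are disjoint. Every other member of $H$ can be placed at an integer outside the corresponding segments $[t,t+1]$. The segments can then be rearranged independently, so their ranges add up to at most $2C^*$. Hence $\sum_t\Delta_t\le8\rho C^*$.

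Placing $Q_t$ at $t$ and sorting it in both directions gives $P(Q_t)\le\Delta_t$. Likewise $P(Q_{t+1})\le\Delta_t$. Every overlapping pair with no common integer joins $A=Q_t\setminus Q_{t+1}$ to $B=Q_{t+1}\setminus Q_t$ for some $t$. By reflection, assume $|A|\ge|B|$.

Place $Q_t\cap Q_{t+1}$ at $t$ and the members of $A$ at their right endpoints. Place each $j\in B$ with $Y_j>\theta_A$ at $a_j$, and the other members of $B$ at $t+1$, ordered by left endpoint. Compare this with the arrangement in which the two parts of $B$ exchange roles. Pairs within $B$ contribute nonnegatively to the difference. An overlapping pair $(i,j)\in A\times B$ contributes at least
$$|Y_j-\theta_A|-|Y_i-\theta_A|\ge|Y_j-Y_i|-2|Y_i-\theta_A| .$$
By (3), the sum of $|Y_j-Y_i|$ over these pairs is at most $\Delta_t+2|A|\mu_A(\theta_A)\le\Delta_t+4P(A)\le5\Delta_t$. Therefore $\Gamma(H)\le6\sum_t\Delta_t$. □

### 3.2. Ranking a Given Neighbor Set

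**Lemma 3** (Logarithmic-width approximation)**.** *Let $H$ be an initial set of size $k$. For arbitrary tolerances, one can find in time $n^{O(\alpha^{-5})}$ a feasible ranking with $\Phi\ge\Phi^*(H)-23\alpha\Gamma(H)$.*

**Proof.** All sets in this proof are restricted to $H$, and $\Gamma=\Gamma(H)$. If $\Gamma=0$, every feasible ordering of $H$ is optimal. If $\alpha<1/n$, enumerate all orderings. Assume that neither case occurs.

A *placement* chooses $p_i\in I_i$ for each $i\in H$. Rank by position, breaking ties by decreasing response. By (2), maximizing $\Phi$ amounts to minimizing
$$L(p)=\sum_{i,l:\ p_i<p_l}(Y_l-Y_i)_+ .$$

*Step 1: checkpoints.* For an endpoint $e$ of $I_i$, put $\varphi(e)=\mu_{S(e)}(Y_i)$. Each overlapping pair is counted at the two ends of its intersection, so $\sum_e\varphi(e)=2\Gamma$. Let $z_1$ be the first endpoint. Given $z_m$, let $z_{m+1}$ be the first later endpoint such that
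$$\sum_{z_m\le e\le z_{m+1}}\varphi(e)\ge\alpha P(S(z_m)).$$
Since $\sum_{e\ge z_m}\varphi(e)\ge P(S(z_m))$, the construction reaches the last endpoint, where $P=0$. The resulting *checkpoints* satisfy
$$\sum_mP(S(z_m))\le4\Gamma/\alpha .\tag{5}$$

Start from an optimal placement. Move each $l$ placed in an open cell $(z_m,z_{m+1})$ to $z_{m+1}$ if possible, otherwise to $z_m$ if possible, and otherwise to $a_l$. The cost of a pair can increase only if both members started in the same cell and one belongs to the set $U$ of observations with an endpoint inside that cell.

Suppose $U\ne\emptyset$, and put $S'=S(z_m)\cap S(z_{m+1})$. By minimality of $z_{m+1}$,
$$s:=\sum_{z_m\le e<z_{m+1}}\varphi(e)<\alpha P(S(z_m)).$$
Moreover $P(S')\ge P(S(z_m))-s$ and $\sum_{i\in U}\mu_{S'}(Y_i)\le s$. Thus (4) gives $\mu_U(y)\le2\alpha\mu_{S'}(y)$ for every $y$. Each $l$ that started in the cell overlaps all of $S'$. Summing $\mu_U(Y_l)$ over these $l$, and then over cells, shows that the total cost rises by at most $4\alpha\Gamma$.

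Observations whose intervals contain no checkpoint stay at $a_l$ from now on.

*Step 2: few checkpoints are relevant at any point.* Put
$$V_l=\frac\Gamma n+\sum_{m:\ z_m\in I_l}\mu_{S(z_m)}(Y_l).$$
By (5), $\sum_lV_l\le9\Gamma/\alpha$. Call a checkpoint $z\in I_l$ *relevant to $l$* if $\mu_{S(z)}(Y_l)>\alpha^2V_l$. For an endpoint $e$, let $\mathcal B(e)$ consist of the checkpoints relevant to at least one member of $S(e)$. We claim that
$$|\mathcal B(e)|=O(\alpha^{-2}\log n).\tag{6}$$

List the members of $\mathcal B(e)$ in $[e,\infty)$ as $c_1<\dots<c_q$. Let $T_j$ be the union of $S(c_1),\dots,S(c_j)$, counted with multiplicity. Suppose $c_{j+1}$ is relevant to $l\in S(e)$. Then $I_l$ contains $c_1,\dots,c_j$, so
$$\mu_{T_j}(Y_l)\le V_l<\alpha^{-2}\mu_{S(c_{j+1})}(Y_l).$$
Apply (4) to $T_j$ with $y=Y_l$ and $y'=Y_i$, and sum over $i\in S(c_{j+1})$. This yields
$$P(T_{j+1})-P(T_j)\ge\sum_{i\in S(c_{j+1})}\mu_{T_j}(Y_i)\ge\alpha^2P(T_j).$$

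Relevance of $c_1$ gives $P(T_1)>\alpha^2\Gamma/n$. The multiset $T_q$ has at most $2n^2$ members. They all overlap an observation in $S(e)$ to which $c_q$ is relevant, so $P(T_q)\le4n^4\Gamma$. Therefore $(1+\alpha^2)^{q-1}\le4n^5/\alpha^2$. The same argument to the left of $e$ proves (6).

*Step 3: a finite dictionary at each checkpoint.* Let $S=S(z)$. Consider the functions
$$f(y)=\sum_{i\in S_-}(y-Y_i)_++\sum_{i\in S_+}(Y_i-y)_+,\tag{7}$$
where $S_-$ and $S_+$ are disjoint subsets of $S$. They satisfy $0\le f\le\mu_S$. Put $\sigma=\mu_S(\theta_S)/|S|$, $\xi_i=(Y_i-\theta_S)/\sigma$, and $u=(y-\theta_S)/(|y-\theta_S|+\sigma)$, with $0/0=0$. Then
$$y-Y_i=(|y-\theta_S|+\sigma)\{u-(1-|u|)\xi_i\}.$$
The mean of $|\xi_i|$ is at most one. Hence $f(y)=|S|(|y-\theta_S|+\sigma)\,h(u)$, where $h:[-1,1]\to[0,1]$ is 2-Lipschitz. By (3), the factor multiplying $h$ is at most $3\mu_S(y)$.

Round the argument and the value of $h$ on grids with spacing a small multiple of $\alpha$. Consecutive rounded values differ by boundedly many grid steps. We obtain an explicit dictionary of $2^{O(1/\alpha^2)}$ functions by doing this with $\alpha^2$ in place of $\alpha$. It approximates every function (7) within $\alpha^2\mu_S(y)$, for all $y$.

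*Step 4: decoding a placement.* Divide $H$ into $1/\alpha$ batches $H^t$ with $\sum_t\Gamma(H^t)\le\alpha\Gamma$. It suffices to insert each observation into the batch where it adds least.

A *code* selects a dictionary element $\hat f_{z,t}$ for each checkpoint $z$ and batch $t$. It is decoded by sending each $l\in H^t$ to the first checkpoint $z\in I_l$ that minimizes
$$\hat c_l(z)=\sum_{i\notin H^t,\ b_i<z}(Y_l-Y_i)_++\sum_{i\notin H^t,\ a_i>z}(Y_i-Y_l)_++\mathbf 1\{z\text{ relevant to }l\}\,\hat f_{z,t}(Y_l).$$

To show that a good code exists, start from the placement of Step 1 and process the batches in order. When batch $t$ is reached, let $c_l(z)$ be the cost of placing $l$ at $z$ against the current positions outside $H^t$. It equals the first two sums above plus $f_{z,t}(Y_l)$, where $f_{z,t}$ has the form (7) and does not depend on $l$. Choose $\hat f_{z,t}$ to approximate $f_{z,t}$.

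Whether or not $z$ is relevant to $l$, we have $|\hat c_l(z)-c_l(z)|\le\alpha^2V_l$. Nonoverlapping pairs have constant cost. Moving the whole batch to its decoded positions therefore raises $L$ by at most
$$2\alpha^2\sum_{l\in H^t}V_l+\Gamma(H^t).$$
These increases total at most $19\alpha\Gamma$. The final placement is the decoded one, and it is within $23\alpha\Gamma$ of optimal.

*Step 5: optimizing over codes.* The decoded cost of an overlapping pair $i,l$ depends only on the code entries at $\mathcal B(e)$, where $e=\max(a_i,a_l)$. Charge the pair to this endpoint. For fixed $z$, the endpoints with $z\in\mathcal B(e)$ are consecutive, since they are the endpoints in a union of intervals containing $z$.

Scan the endpoints from left to right. For each choice of entries on $\mathcal B(e)$, store the least cost charged so far, and require successive choices to agree on their common checkpoints. This dynamic program finds the best code exactly. By (6), it has $2^{O(\alpha^{-3}|\mathcal B(e)|)}=n^{O(\alpha^{-5})}$ states at each endpoint. □

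### 3.3. Choosing the Neighbor Set

**Lemma 4** (A polynomial list of neighbor sets)**.** *In time $n^{O(\alpha^{-4})}$ one can list initial sets of size $k$, one of which satisfies*
$$\Phi^*(H)\ge\max_{\pi\text{ feasible}}\Phi(\pi)-11\alpha(2\Gamma^*+4C^*).$$

**Proof.** Try every left endpoint $z$. For one of them, an optimal ranking starts with $O\cup E$, where $O=O(z)$, $E\subset S=S(z)$, and $|E|=t:=k-|O|\ge1$. Members of $S$ have no successors in $O\cup S$.

For $j\in S$, let $N_j$ be the multiset consisting of the responses of the members of $O$ that overlap $j$, together with $t$ copies of $\theta_S$. These multisets are nested. Put $g_j=\sum_{y\in N_j}|Y_j-y|$, and let $M$ be the sum of the $t$ largest $g_j$. We claim that
$$M\le2\Gamma^*+4C^*.\tag{8}$$

Let $E'\subset S$ have size $t$. Put $O$ first. Fill the next $t$ ranks either with $E'$ in random order or with a random ordered $t$-subset of $S$. Comparing the two mean predictions gives $t^2|\theta_{E'}-\theta_S|\le4C^*$. By (3), it follows that $t\mu_{E'}(\theta_S)\le2P(E')+4C^*$. Hence $\sum_{j\in E'}g_j\le2\Gamma(O\cup E')+4C^*$, proving (8).

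We can replace any set $R\subset E$ by equally many members of $S\setminus E$ at a loss of at most
$$\sum_{j\in R}g_j+3|R|M/t .\tag{9}$$
Indeed, $\mu_{E'}(\theta_S)\le M/t$ whenever $E'\subset S$ and $|E'|\le t$. Moving $R$ to the last of the first $k$ ranks therefore costs at most $\sum_{j\in R}(g_j+M/t)$. These ranks have weights at most $|R|$, so substitution costs at most $2|R|M/t$. In particular, any choice of $E$ suffices if $M=0$.

Suppose $M>0$. Call $j$ *heavy* if $g_j>M/(\alpha t)$, and *light* otherwise. Fewer than $\alpha t$ observations are heavy. Bring all of them into $E$ by removing the light members with smallest $g_j$. At least $t/2$ members of $E$ are light, so (9) bounds the loss by $5\alpha M$.

Next consider the light observations with $2^c\le|N_j|<2^{c+1}$. By nestedness and (3), their responses lie within $M/(\alpha t2^c)$ of the mean of the smallest such multiset. Divide them into $2/\alpha^2$ classes with response width at most $\alpha M/(t2^c)$. Over all $c$, there are $q=O(\alpha^{-2}\log n)$ classes.

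Within each class, replace the selected observations by equally many with the smallest left endpoints, matching them in endpoint order and keeping the ranks. This preserves feasibility. The weight of a selected $j$ is at most $|N_j|$, since all members of $O$ that do not overlap it come before it. The total loss is thus at most $2\alpha M$.

Finally, round each class count down to a multiple of $\lceil\alpha^2t/q\rceil$, again keeping the smallest left endpoints. Refill $E$ with the lowest-numbered remaining members of $S$. At most $\alpha^2t$ light observations are replaced, so (9) bounds this loss by $4\alpha M$.

The resulting set is determined by $z$ and the rounded counts. There are at most $2^{q+q/\alpha^2}=n^{O(\alpha^{-4})}$ count vectors. The total loss is at most $11\alpha M$, and (8) completes the proof. □

### 3.4. The Certificate

**Theorem 1** (Near-sharp certification)**.** *Let the weights be triangular and $0<\gamma\le1$. For every dataset and every $k$, a deterministic algorithm using $n^{O((\rho/\gamma)^5)}$ operations finds a feasible ranking $\hat\pi$ such that $\widehat C=|\Phi(\hat\pi)-\Phi(\mathrm{id})|$ satisfies*
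$$\widehat C\le C^*\le(1+\gamma)\widehat C .$$
*Thus $(1+\gamma)\widehat C$ is a valid certificate, and it exceeds the smallest valid certificate by a factor of at most $1+\gamma$.*

**Proof.** Apply Lemma 3 to each set listed by Lemma 4 and keep the best ranking. By Lemma 2, it falls short of the maximum by at most
$$45\alpha\Gamma^*+44\alpha C^*\le2205\,\alpha\rho\,C^* .$$
Repeat with $-Y$ to treat the minimum. With $1/\alpha=\lceil4410\rho/\gamma\rceil$, the larger of the two deviations is at least $(1-\gamma/2)C^*\ge C^*/(1+\gamma)$. □

Lemma 1 converts $\hat\pi$ into explicit curves. Given an acceptable change $T$, the algorithm therefore either certifies it or exhibits an admissible perturbation that changes the prediction by more than $T/(1+\gamma)$.

## 4. Arbitrary Rank Weights

General weights have no pair representation like (2). The next result covers them at a quasi-polynomial cost. Let $\mathcal R_Y=\max_iY_i-\min_iY_i$.

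**Theorem 2** (All nonincreasing weights)**.** *Suppose the tolerance is common and $0<\gamma,\eta\le1$. By solving $n^{O(\gamma^{-2}\log^2n\,\log(2n/\eta))}$ assignment problems, one can find a feasible ranking whose deviation $\widehat C$ satisfies*
$$\widehat C\le C^*\le(1+\gamma)\widehat C+\eta\mathcal R_Y .$$
*The last term can be omitted if every nonzero $\omega_r$ is at least $\eta/n$.*

**Proof.** After a slight enlargement and a change of coordinates, all intervals have length one and contain exactly one integer. We can realize a maximizing ranking by distinct noninteger positions.

Call the observations placed in $(t,t+1)$ a *block*. It consists of a set $A$ whose intervals contain $t$ and a set $B$ whose intervals contain $t+1$. An ordering of the block is realizable in $[t,t+1]$ exactly when each member of $B$ overlaps all members of $A$ ranked after it. Let $\Delta_t$ be the range of $\Phi$ over these orderings. Blocks can be rearranged independently, so $\sum_t\Delta_t\le2C^*$.

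Number the ranks of one block from one. We treat the ranks up to $|A|$; the others are symmetric. Center the responses at a median of $A$ and denote them by $y_i$. Let $M(s)$ be the sum of the $s$ largest $|y_i|$ in $A$, and put $d(r)=\min(r,|A|-r)$. Placing $A$ first and sorting it in both directions gives
$$\sum_{r<|A|}\omega_rM(d(r))\le\Delta_t .\tag{10}$$

Divide these ranks into $O(\log n)$ consecutive ranges, where the range beginning at $r$ has length $\max(1,\lfloor d(r)/3\rfloor)$. Consider a range $R$ with $|R|>1$, and let $R^+$ consist of $R$ and the next $|R|$ ranks. Then $d\ge|R|$ on $R^+$. Put $v_r=w_r-w_{\max R}$, and let $y_{(r)}$ be the centered response at rank $r$. We claim that
$$\sum_{r\in R}v_r|y_{(r)}|\le5\Delta_t .\tag{11}$$

Members of $A$ contribute at most $\Delta_t$, by (10). Let $E$ be the members of $B$ with ranks in $R$ and positive $y_j$. Compare two orderings. In the first, $E$ keeps its ranks. In the second, $E$ takes the ranks immediately after $R$. In both, fill the other ranks with $A$ in its original order and then with $B\setminus E$.

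Both orderings are realizable, since no member of $B$ newly precedes a member of $A$. Their initial sets differ only at ranks in $R^+$, where members of $E$ are exchanged for at most $|R|$ members of $A$. By (1) and (10), $E$ contributes at most $2\Delta_t$ to (11). Negative responses are treated alike, proving the claim.

Let $\alpha$ be a small multiple of $\gamma$ with $1/\alpha$ an integer, and put $\beta=\alpha/\log n$. Divide each $R$ into $O(\beta^{-1}\log(2n/\eta))$ cells on which $v_r$ varies by a factor of at most $1+\beta$, and a final cell on which $v_r<\eta/(2n)$. In each cell, move the members of $A$ to its first position and those of $B$ to its last position. By (11), the loss over all blocks is at most $O(\alpha)C^*+\eta\mathcal R_Y/2$. The second term vanishes under the stated condition on $\omega_r$.

Choose the residue class modulo $1/\alpha$ with smallest total $\Delta_t$. In its blocks, instead place $A$ at $t$ and $B$ at $t+1$, losing at most $2\alpha C^*$. The observations now split into groups determined by the residue class, each occupying a fixed range of ranks. Each group uses $q=O(\alpha^{-2}\log^2n\,\log(2n/\eta))$ positions, which can be moved left to left endpoints.

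For each residue class and each group, enumerate the $n^{O(q)}$ nondecreasing maps from ranks to left endpoints with at most $q$ values. For each map, solve the assignment problem that allows $i$ to take rank $r$ only if the position of $r$ lies in $I_i$. All resulting rankings are feasible, and the best loses at most $O(\alpha)C^*+\eta\mathcal R_Y/2$. Repeating with $-Y$ proves the theorem. □

## 5. Worst-Case Slack of the Joint Certificate

For a common tolerance, the rank limits of [1] say precisely that $\pi(i)\sim i$, with the rank $\pi(i)$ read as an index. The joint certificate $C^{\mathrm{joint}}$ is the maximum of $|\Phi(\pi)-\Phi(\mathrm{id})|$ over these permutations.

**Theorem 3** (Logarithmic gap)**.** *For triangular weights, $C^{\mathrm{joint}}\le(97+576\log_2k)\,C^*$ on every dataset. For every $k$, some dataset has $C^*>0$ and $C^{\mathrm{joint}}\ge(\log k)\,C^*$.*

**Proof.** Let $\pi$ satisfy the rank limits. Put $E=\{j>k:\pi(j)\le k\}$ and $q_i=\sum_{r\le k,\ r\sim i}|Y_i-Y_r|$. An index in the symmetric difference of $H_r(\pi)$ and $[r]$ overlaps $r$. Centering $G_r$ at $Y_r$ in (1) gives
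$$|\Phi(\pi)-\Phi(\mathrm{id})|\le2\Gamma([k])+\sum_{j\in E}q_j .$$

Each $j\in E$ overlaps the last $t_j\ge1$ indices of $[k]$, and $\pi(j)$ is one of them. Hence fewer than $2^{c+1}$ members have $t_j<2^{c+1}$. At most one has $t_j=1$, and for it $q_j=|Y_j-Y_k|\le C^*$.

For $c\ge1$, split the members with $2^c\le t_j<2^{c+1}$ into at most four sets $E'$, each of some size $s\le2^{c-1}$. The set $H=[k-s]\cup E'$ is initial. Every index in $(k-2s,k-s]$ overlaps all of $E'$ and all of $(k-s,k]$. Averaging the triangle inequality over these common neighbors gives
$$\sum_{j\in E'}q_j\le2\Gamma(H)+\Gamma([k])\le3\Gamma^* .$$
Summing over $c$ and using Lemma 2 proves the upper bound.

For the lower bound, take $n=2k$, $\widetilde D_i=i$, and $2\delta=k+1/2$. Put $Y_i=0$ for $i\le k$ and $Y_{2k+1-t}=t^{-2}$ for $1\le t\le k$. Exchanging every $i\le k$ with $i+k$ respects the rank limits and gives $\Phi=\sum_{t\le k}1/t>\log k$.

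In a feasible ranking, observation $2k+1-t$ follows its $k-t$ predecessors and has weight at most $t$. If $s$ observations beyond $k$ enter the first $k$ ranks, each must have $t\ge s$. Their total contribution is at most one. The value one is attained with $t=1$, so $C^*=1$. □

## 6. Typical Slack and an Asymptotically Sharp Certificate

Let $U_r^\pm$ be the maximum of $\pm\{Y(H)-Y([r])\}$ over initial sets $H$ of size $r$. By (1), the *layered certificate*
$$C^{\mathrm{lay}}=\max_\pm\sum_r\omega_rU_r^\pm$$
is valid for all tolerances and all nonincreasing weights. For uniform $k$-neighbor weights it equals $C^*$. By Lemma 1(ii), it is computed in $O(n^2\log n)$ operations by sorting the responses in each $S(a_i)$ and forming partial sums.

Now let $Y_i=m(X_i)+\varepsilon_i$, with a common tolerance $\delta=\delta_n$ and the reconstructed target held fixed. Let $k\to\infty$ and $k/n\to0$. Take $w_r\propto K(r/(k+1))$ for $r\le k$ and $w_r=0$ otherwise, where $K\ge0$ is continuous and nonincreasing on $[0,1]$, with $K(0)>0$. Assume the following.

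**(A1)** The errors are independent of the predictors and their reconstructions. They are independent draws from a fixed continuous, centered, sub-Gaussian law with median $\zeta$.

**(A2)** Before sorting, the $\widetilde D_i$ are independent, with a common density $f_n$ that is positive exactly on an interval, and quantile function $Q_n$. For some $N=N_n$ with $N/\log k\to\infty$ and $N/k\to0$,
$$2\delta n\,f_n(Q_n(uk/n))/N\longrightarrow\lambda(u)\quad\text{uniformly on }(0,2],$$
where $\lambda$ is continuous on $[0,2]$ and positive on $(0,2]$.

**(A3)** The function $m$ is continuous at $x$, $Q_n(2k/n)+\delta\to0$, and the distance-error bounds hold with probability tending to one.

Here $N\lambda(u)$ is the expected number of distances in a window of length $2\delta$ near rank $uk$. A distribution function proportional to $t^d$, $d\ge1$, corresponds to $\lambda(u)=u^{1-1/d}$. An exponential lower tail corresponds to $\lambda(u)=u$, so polynomial small balls are not required.

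**Theorem 4** (First-order limits)**.** *Put $\kappa=\{K(1)\lambda(1)-\int_0^1\lambda\,dK\}/\int_0^1K$. Under (A1)–(A3), in probability,*
$$\frac kN\,C^*\to\frac\kappa2\,\mathbb E|\varepsilon|,\qquad \frac kN\,C^{\mathrm{lay}}\to\frac\kappa2\,\mathbb E|\varepsilon|,\qquad \frac kN\,C^{\mathrm{joint}}\to\kappa\,\mathbb E|\varepsilon-\zeta| .$$
*In particular, $C^{\mathrm{lay}}/C^*\to1$. For symmetric errors, $C^{\mathrm{joint}}/C^*\to2$.*

**Proof.** Write $\nu(J)=n\int_Jf_n$. For a fixed function $\psi$ of at most linear growth,
$$\sum_{i:\ \widetilde D_i\in J}\psi(\varepsilon_i)=\nu(J)\,\mathbb E\psi(\varepsilon)+o_p(N),\tag{12}$$
uniformly over intervals $J$ of length at most $4\delta$ below $Q_n(2k/n)$.

To see this, fix $\eta>0$ and partition this range into cells of expected count $\eta N$. Bernstein's inequality and $N/\log k\to\infty$ make all cell deviations at most $\eta^2N$, for both $\psi$ and $|\psi|$, with probability tending to one. Each $J$ consists of $O(1/\eta)$ cells and two partial cells. Its deviation is therefore $O(\eta N)$, proving (12).

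The quantile level of $\widetilde D_r$ is $\{r+o_p(k)\}/n$, uniformly for $r\le3k/2$. If the closure of $J$ contains $\widetilde D_r$, then (A2) gives
$$\nu(J)\le N\lambda(r/k)\frac{|J|}{2\delta}+o_p(N),\tag{13}$$
with equality uniformly for $r\ge\eta k$.

For each of the three certificates, a gain at rank $r\le k$ exchanges equally many observations within $2\delta$ of $\widetilde D_r$. There are $O_p(N)$ of these, uniformly in $r$. By (A3), replacing $Y_i$ by $\varepsilon_i$ changes every gain by $o_p(N)$. We make this replacement.

*Upper bounds.* Let $H\ne[r]$ be initial of size $r$. Put $j=\max H$ and $W=\{i\le j:i\sim j\}$. The sets $H$ and $[r]$ agree outside $W$, and $r\in W$. By (12) and (13),
$$\sum_{i\in H}\varepsilon_i-\sum_{i\le r}\varepsilon_i\le\sum_{i\in W}(\varepsilon_i)_+-\sum_{i\in W\cap[r]}\varepsilon_i\le\tfrac12N\lambda(r/k)\,\mathbb E|\varepsilon|+o_p(N).$$
For a permutation satisfying only the rank limits, centering at $\zeta$ gives
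$$G_r\le\sum_{i>r,\ i\sim r}(\varepsilon_i-\zeta)_++\sum_{i\le r,\ i\sim r}(\zeta-\varepsilon_i)_+\le N\lambda(r/k)\,\mathbb E|\varepsilon-\zeta|+o_p(N).$$

*Lower bounds.* Fix a threshold $c$ and a shift $s\le2\delta$, and put $q=\mathbb P(\varepsilon>c)$. Rerank the indices in $[\eta k,3k/2]$ among themselves, after lowering the distances with $\varepsilon_i>c$ by $s$ and raising the others by $s$. Every gain is nonnegative.

For $2\eta k\le r\le k$, let $z$ be the shifted distance at rank $r$. The entering observations are those above the threshold in $J_1=(\widetilde D_r,z+s]$. The leaving observations are those below it in $J_2=(z-s,\widetilde D_r]$. Their numbers agree, so (12) and (13) give
$$q\,\nu(J_1)=(1-q)\,\nu(J_2)+o_p(N),\qquad \nu(J_1)+\nu(J_2)=\frac s\delta N\lambda(r/k)+o_p(N).$$
Consequently,
$$G_r=\frac s\delta N\lambda(r/k)\{(1-q)\,\mathbb E(\varepsilon-c)_++q\,\mathbb E(c-\varepsilon)_+\}+o_p(N).\tag{14}$$

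For $c=0$ and $s=\delta$, only overlapping pairs are reversed. The ranking is feasible, and (14) matches the first upper bound.

For $c=\zeta$ and $s=2(1-\eta)\delta$, index $i$ moves by at most $(1-\eta)N\lambda(i/k)+o_p(N)$ ranks. Its rank limits allow $N\lambda(i/k)+o_p(N)$ in either direction. Since $\lambda$ is bounded away from zero on $[\eta,3/2]$, all limits hold with probability tending to one. Now (14) matches the second upper bound up to the factor $1-\eta$.

Finally, $\sum_r\omega_r=O(1/k)$ and $k\sum_r\omega_r\lambda(r/k)\to\kappa>0$. Continuity of $K$ makes the contribution of $r<2\eta k$ negligible as $\eta\downarrow0$. Sum the bounds using (1), and repeat with $-\varepsilon$. □

Suppose the reconstructed distances have distribution function proportional to $t^d$ near zero, and put $h=Q_n(k/n)$. For the triangular smoother, Theorem 4 gives
$$C^*=\left\{\frac{2d^2}{2d-1}\,\mathbb E|\varepsilon|+o_p(1)\right\}\frac\delta h .$$
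In this regime, a certificate negligible relative to the standard error $k^{-1/2}$ exists if and only if $\delta/h=o(k^{-1/2})$. Under the assumptions of [1] (Theorem 7), the realized change is already negligible when $\delta/h\to0$. Certifying stability therefore requires a tolerance smaller by a factor of order $\sqrt k$.

## 7. Discussion

The results separate two sources of slack. One is the assignment relaxation, whose cost is given by Theorems 3 and 4 and can be made arbitrarily small by Theorem 1. The other belongs to deterministic certification itself. An admissible perturbation may move large responses inward and small responses outward, and every valid certificate must allow for this.

Sharpness refers to the information $D_i\in I_i$. A separate bound on the shared target error, or further restrictions on the curves, could permit a smaller certificate. The exponent in Theorem 1 is large and grows with $\rho$, so the theorem establishes polynomial-time approximability and does not provide a practical implementation. For general weights, we have proved only a quasi-polynomial bound. The layered certificate is the practical method, and it can be combined with the joint certificate by taking their minimum. No numerical experiments are reported, and Theorem 4 makes no claim about the small neighborhoods used for the spectroscopy data in [1].

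## 8. Conclusions

The sharp reconstruction certificate of the triangular rank smoother can be approximated to any fixed relative accuracy in polynomial time, on every dataset with a bounded tolerance ratio. The joint assignment certificate loses a logarithmic factor in the worst case and a factor of two under regular designs with symmetric errors. Under those designs, the layered certificate attains the sharp first-order constant.
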